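# Inverse Correlated Equilibrium with Õ((N/ε)^{2/3}) Expected-Regret Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum entropy inverse correlated equilibrium predicts the play of agents whose utilities are an unknown linear function of known, bounded features. Its algorithms repeat one expensive operation, or query: computing the expected regret features of a log-linear distribution over joint-actions. The original algorithms need on the order of $\varepsilon^{-2}$ queries for accuracy $\varepsilon$, and acceleration lowers this to $\varepsilon^{-1}$. We give a randomized algorithm for $N$-player games that makes $\tilde O((N/\varepsilon)^{2/3})$ queries, with polylogarithmic dependence on the numbers of actions and features. Its prediction has at least the entropy of the exact solution, and its internal regret exceeds the demonstrated regret by at most $\varepsilon$ for every utility vector of unit $\ell_1$ norm. The algorithm never handles a vector indexed by joint-actions. We assume exact query answers and exact computation between queries. We also show that the exponent of $\varepsilon$ is optimal, already for two players, when the numbers of actions and features may grow with $1/\varepsilon$.

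## 1 Introduction

An observer of a game can often measure the features of each outcome without knowing how the players weigh them. Waugh, Ziebart and Bagnell [17] proposed predicting play by the distribution of largest entropy that has no more regret than the observed play under any weighting. Their Lemma 4 states that exponentiated gradient descent reaches accuracy $\varepsilon$ in $O(K^2N\log(A_{\max})/\varepsilon^2)$ iterations, for $N$ players, $K$ features and at most $A_{\max}$ actions each. Their later dual method [18, 19] also has rate $\varepsilon^{-2}$. It accesses the game only through expected regrets under log-linear distributions, so it applies to structured games whose joint-actions are too numerous to list.

Write $D$ for the logarithm of the number of joint-actions. Accelerated first-order methods [14, 15] reduce the number of these queries to $\tilde O(\sqrt D/\varepsilon)$. To our knowledge, this is the best earlier bound without a polynomial dependence on the number of regret features. Ellipsoid methods have such a dependence [16], and ball acceleration uses linear system solves with Hessians [3].

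The closest work is by Karmarkar, O'Carroll and Sidford [11, 12], who solve zero-sum games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. In our setting, their products would involve one number per joint-action, and their learned model of the matrix would have one row per joint-action. An expected-regret query supplies neither. Their theorem also gives no guarantee on entropy.

In this work, we show that $\tilde O((D/\varepsilon)^{2/3})$ exact queries suffice to satisfy the regret constraints within $\varepsilon$ while losing no entropy (Theorem 1). Up to logarithms, this improves the accelerated bound by a factor $(D\varepsilon^2)^{-1/6}$, a polynomial gain when $\varepsilon\ll D^{-1/2}$. The result holds for any maximum entropy problem with bounded features and convex constraints on their means.

We take the outline of the algorithm from [11, 12]: proximal steps centered on several earlier iterates, a bisection for the step size, and a model that is repaired only when it is shown to be wrong. The new difficulty is that the queries expose no fixed matrix to learn. They reveal only a covariance matrix, which changes with the iterate. We show that this covariance can be tracked with few repairs, and that tracking it within a constant factor is enough.

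For zero-sum games, the exponent $2/3$ is necessary for deterministic [13] and randomized [20] algorithms. Theorem 2 is the counterpart for our problem, where the demonstration supplies a feasible point for free. We first review the background, then develop the algorithm, and finish with the lower bound.

## 2 Background

### 2.1 Game Theory

**Definition 1.** *A **matrix game with linear utilities** has $N$ players, finite action sets $A_i$ of size at most $A_{\max}$, joint-actions $\mathcal A=\times_iA_i$, and features $f_i:\mathcal A\to[-1,1]^K$. Under weights $w\in\mathbb R^K$, player $i$ receives $\langle f_i(a),w\rangle$.*

**Definition 2.** *The **regret features** of player $i$ for switching from $x\in A_i$ to $y\in A_i$ are*
$$r_{ixy}(a)=\mathbf 1[a_i=x]\,\big(f_i(y,a_{-i})-f_i(a)\big).$$
*We collect them in $r(a)\in[-2,2]^d$, where $d=K\sum_i|A_i|^2$, and write $r(\sigma)=\mathbb E_{a\sim\sigma}r(a)$.*

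The **internal regret** of player $i$ on action $x$ is $\max_y\langle r_{ixy}(\sigma),w\rangle$. Its sum over $x$ is the player's **swap regret**. A correlated equilibrium is a distribution under which every player's swap regret is zero.

### 2.2 The Principle of Maximum Entropy

Let $H$ denote entropy, $\mathrm{KL}$ relative entropy, and $\mu$ the uniform distribution on $\mathcal A$. Over a convex set of distributions, maximizing $H(\sigma)=\log|\mathcal A|-\mathrm{KL}(\sigma\|\mu)$ minimizes worst-case log-loss [8]. We use the standard inequalities
$$\mathrm{KL}(\sigma\|\sigma')\ge\tfrac12\|\sigma-\sigma'\|_1^2,\qquad \mathrm{KL}(\sigma\|\sigma')\ge\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\ge\tfrac14\|\sigma-\sigma'\|_1^2 .$$
We also use that $\|\sigma-\sigma'\|_1\le\tau\le1/4$ implies $|H(\sigma)-H(\sigma')|\le\tau\log(|\mathcal A|/\tau)$ [5, Theorem 17.3.3].

Put $m=2d$ and $\phi(a)=\frac12(r(a),-r(a))\in[-1,1]^m$. Note that $\log|\mathcal A|\le m$.

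**Definition 3.** *For $\theta\in\mathbb R^m$, let*
$$F(\theta)=\log\sum_ae^{-\langle\theta,\phi(a)\rangle},\qquad\sigma_\theta(a)=e^{-\langle\theta,\phi(a)\rangle-F(\theta)}.$$
*An **expected-regret query** at $\theta$ returns $r(\sigma_\theta)$, or equivalently $\phi(\sigma_\theta)=-\nabla F(\theta)$.*

A query costs $O(NKA_{\max}^{N+1})$ operations when the game is a table. In a graphical game, it is one run of marginal inference.

Let $\mathrm{Cov}(\sigma)$ be the covariance of $\phi$ under $\sigma$, so that $\nabla^2F(\theta)=\mathrm{Cov}(\sigma_\theta)$. The seminorm $\mathrm{sd}_\sigma(v)=(v^\top\mathrm{Cov}(\sigma)v)^{1/2}$ is at most $\|v\|_1$.

**Lemma 1.** *For all $\theta,\theta',\sigma,\sigma'$ and $v$,*
$$\mathrm{Cov}(\sigma_{\theta'})\preceq e^{2\|\theta-\theta'\|_1}\mathrm{Cov}(\sigma_\theta),\qquad|\mathrm{sd}_\sigma(v)-\mathrm{sd}_{\sigma'}(v)|\le2\|v\|_1\|\sqrt\sigma-\sqrt{\sigma'}\|_2.$$

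*Proof.* We have $\mathrm{sd}_\sigma(v)=\min_b\|\sqrt\sigma\cdot(\langle v,\phi\rangle-b)\|_2$, where the product is pointwise on $\mathcal A$. The first claim follows from $\sigma_{\theta'}\le e^{2\|\theta-\theta'\|_1}\sigma_\theta$. For the second, take $b=\langle v,\phi(\sigma')\rangle$, use $|\langle v,\phi(a)\rangle-b|\le2\|v\|_1$ and the triangle inequality, and then exchange $\sigma$ and $\sigma'$. ∎

## 3 The Inverse Correlated Equilibrium Problem

Given demonstrated behavior $\tilde\sigma$, define
$$Q=\prod_{i,x,y}\mathrm{conv}\{r_{ixy'}(\tilde\sigma):y'\in A_i\},\qquad\mathrm{viol}(\sigma)=\min_{q\in Q}\|r(\sigma)-q\|_\infty.\tag{1}$$
By the minimax theorem, the $\ell_\infty$ distance from a point $v$ to a compact convex set $P$ is
$$\max_{\|w\|_1\le1}\Big(\langle v,w\rangle-\max_{q\in P}\langle q,w\rangle\Big).\tag{2}$$
As in [18], it follows that $\mathrm{viol}(\sigma)\le\varepsilon$ is equivalent to the next property.

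**Property 1.** *For all players $i$, actions $x\in A_i$ and weights $w\in\mathbb R^K$,*
$$\max_y\langle r_{ixy}(\sigma),w\rangle\le\max_y\langle r_{ixy}(\tilde\sigma),w\rangle+\varepsilon\|w\|_1.$$

At $\varepsilon=0$ this is the internal regret matching of [17]. In general, it bounds their objective (15) by $\varepsilon$, and bounds each player's excess swap regret by $A_{\max}\varepsilon\|w\|_1$.

**Problem.** *Let $H^*=\max\{H(\sigma):r(\sigma)\in Q\}$. Given $Q$ and access to expected-regret queries, find $\hat\sigma$ with $\mathrm{viol}(\hat\sigma)\le\varepsilon$ and $H(\hat\sigma)\ge H^*$.*

Our analysis uses only that $Q\subseteq[-2,2]^d$ is compact, convex and contains $r(\tilde\sigma)$. It therefore also covers feature regret matching [17] and the ICE polytope for switch deviations [18, 19]. We work in exact real arithmetic, and treat eigendecompositions and explicit convex programs as exact subroutines.

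Let $D^*=\log|\mathcal A|-H^*$. From now on, $D\in[1,m]$ is any known upper bound on $D^*$; the choice $D=\max\{1,\log|\mathcal A|\}$ is always available. Fix $\varepsilon,\delta\in(0,1/2)$. The notation $\tilde O$ hides fixed powers of $\log(m/(\varepsilon\delta))$. Set
$$\bar V=D(1+\log m),\qquad C=8\bar V/\varepsilon,\qquad M=C^{2/3},\qquad\lambda=D/M.$$
Let $T$ be the least positive integer with $T\ge16M(1+\log m)(1+\log T)$, and set
$$\ell=1+\log T,\qquad\tau=\Big(\frac{\varepsilon^3}{256m}\Big)^2,\qquad\xi=\min\Big\{\frac\lambda8,\frac{\tau^2}{12T}\Big\}.$$
Both $M$ and $T$ are $\tilde O((D/\varepsilon)^{2/3})$.

### 3.1 Penalized Regret Matching

We replace the constraints by a penalty, as is common in maximum entropy estimation [7, 18]. Let $\mu_m$ be the uniform point of the simplex $\Delta_m$. For $p\in\Delta_m$, define
$$h(p)=\max_{q\in Q}\tfrac12\langle p,(q,-q)\rangle,$$
$$\mathcal L(\sigma,p)=\mathrm{KL}(\sigma\|\mu)+C\big(\langle p,\phi(\sigma)\rangle-h(p)\big)-D\,\mathrm{KL}(p\|\mu_m).$$
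The function $h$ is convex and 1-Lipschitz in $\ell_1$, and $|h|\le1$. Let $z^\circ=(\sigma^\circ,p^\circ)$ be the saddle point of $\mathcal L$, with $\sigma$ minimizing and $p$ maximizing. For $z=(\sigma,p)$ and $z'=(\sigma',p')$, put
$$V(z\|z')=\mathrm{KL}(\sigma\|\sigma')+D\,\mathrm{KL}(p\|p'),\qquad\mathrm{Gap}(z,z')=\mathcal L(\sigma,p')-\mathcal L(\sigma',p),$$
$$\mathrm{dist}(z,z')^2=\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2+D\|\sqrt p-\sqrt{p'}\|_2^2.$$
Then $\mathrm{dist}$ is a metric and $\mathrm{dist}^2\le V$. Also, $\mathrm{Gap}$ is antisymmetric and $\mathrm{Gap}(z,z^\circ)\ge0$.

**Lemma 2.** *We have $\mathrm{KL}(\sigma^\circ\|\mu)\le D^*$, $\mathrm{viol}(\sigma^\circ)\le\varepsilon/4$, and $V(z^\circ\|(\mu,\mu_m))\le\bar V$.*

*Proof.* Write $\max_p\mathcal L(\sigma,p)=\mathrm{KL}(\sigma\|\mu)+P(\sigma)$. The difference of the two halves of $p$ ranges over the unit $\ell_1$ ball. So by (2), the maximum of $\langle p,\phi(\sigma)\rangle-h(p)$ is $\mathrm{viol}(\sigma)/2$. Its value at $p=\mu_m$ is zero. Hence
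$$\max\{0,\ \tfrac C2\mathrm{viol}(\sigma)-D\log m\}\le P(\sigma)\le\tfrac C2\mathrm{viol}(\sigma).$$
Comparing with the exact maximum entropy solution gives $\mathrm{KL}(\sigma^\circ\|\mu)+P(\sigma^\circ)\le D^*$. The three claims follow, using $\mathrm{KL}(p^\circ\|\mu_m)\le\log m$. ∎

### 3.2 Proximal Steps with Long Memory

A **state** is a pair $(\sigma_\theta,p)$ with $p>0$, stored as $(\theta,p)$. The **geometric mean** of states $z_s$, with weights $\omega_s\ge0$ summing to one, is the state $c$ with $\theta=\sum_s\omega_s\theta_s$ and $p\propto\prod_sp_s^{\omega_s}$. A pointwise geometric mean of distributions has mass at most one. Therefore
$$V(z\|c)=\sum_s\omega_sV(z\|z_s)-\zeta\quad\text{for all }z,\tag{3}$$
where $\zeta\ge0$ does not depend on $z$.

**Definition 4.** *For $0\le\eta\le1/M$, a state $z$ is an **$\eta$-step** from a state $c$ if, for all $z'\in\Delta_{\mathcal A}\times\Delta_m$,*
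$$\eta\,\mathrm{Gap}(z,z')+(1+\eta)V(z'\|z)+V(z\|c)\le V(z'\|c)+\xi.\tag{4}$$
*The step is **productive** if $\eta=1/M$ or $V(z\|c)\ge\lambda/4$.*

**Definition 5.** *A **phase** starts at a state $z_0$. For $t=1,\dots,T$, it takes an $\eta_t$-step $z_t$ from the geometric mean $c_t=(\bar\sigma_t,\bar p_t)$ of $z_0,\dots,z_{t-1}$ with weights*
$$\omega_{t0}=\frac1t,\qquad\omega_{ts}=\frac1{(t-s)(t-s+1)}\quad(1\le s<t).$$
*Its result $z_{\rm new}$ is the geometric mean of $z_1,\dots,z_T$ with weights proportional to $\eta_t$.*

This is a version of the prox multi-point method of [12] with one fixed set of weights. Their slow decay limits movement at every time scale.

**Lemma 3.** *Suppose $V(z^\circ\|z_0)\le\bar V$. Then*
$$\sum_{1\le s<t\le T}\omega_{ts}\,\mathrm{dist}(c_t,c_s)^2\le18\ell\bar V.\tag{5}$$
*If all steps are productive, then also $V(z^\circ\|z_{\rm new})\le\frac18V(z^\circ\|z_0)+2M\xi$.*

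*Proof.* Let $V_t=V(z^\circ\|z_t)$ and $E=\sum_{0\le s<t\le T}\omega_{ts}V(z_t\|z_s)$. Put $z'=z^\circ$ in (4), drop the nonnegative gap, and apply (3) on both sides. The constants $\zeta$ cancel, leaving
$$(1+\eta_t)V_t+\sum_{s<t}\omega_{ts}V(z_t\|z_s)\le\sum_{s<t}\omega_{ts}V_s+\xi.$$
We have $\sum_{t>s}\omega_{ts}\le1$ for $s\ge1$, and $\sum_t\omega_{t0}\le\ell$. Summing over $t$ gives
$$\sum_t\eta_tV_t+E\le\ell V_0+T\xi\le2\ell\bar V.\tag{6}$$
By (3), $\sum_tV(z_t\|c_t)\le E$. Now use
$$\mathrm{dist}(c_t,c_s)^2\le3\big[V(z_t\|c_t)+V(z_t\|z_s)+V(z_s\|c_s)\big].$$
It bounds the left side of (5) by $9E$, which proves (5).

If all steps are productive, at most $4E/\lambda\le8\ell(1+\log m)M\le T/2$ of them have $\eta_t<1/M$. So $\sum_t\eta_t\ge T/(2M)\ge8\ell$. Divide the first inequality of (6) by $\sum_t\eta_t$ and apply (3). ∎

We convert (5) into a bound on variation by dyadic chaining, as in the Rademacher–Menshov inequality.

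**Lemma 4.** *For real numbers $b_1,\dots,b_T$ and indices $t_0<\dots<t_k$,*
$$\sum_{j=1}^k(b_{t_j}-b_{t_{j-1}})^2\le16\lceil\log_2T\rceil^2\sum_{1\le s<t\le T}\omega_{ts}(b_t-b_s)^2.$$

*Proof.* For an interval $I$ of indices, let $b_I$ be the average of $b$ on $I$. Let $E_I$ be the sum of $\omega_{ts}(b_t-b_s)^2$ over $s<t$ in $I$. Suppose $I\subseteq I'$ and $|I'|\le2|I|$. Since $\omega_{ts}\ge|I'|^{-2}$ within $I'$,
$$(b_I-b_{I'})^2\le\frac1{|I||I'|}\sum_{s\in I,\,t\in I'}(b_s-b_t)^2\le4E_{I'}.$$
Either endpoint of $[s,t]$ can be grown to the whole interval by at most $\lceil\log_2T\rceil$ such enlargements. Thus $|b_t-b_s|\le4\lceil\log_2T\rceil E_{[s,t]}^{1/2}$. Square this and sum over the intervals $[t_{j-1},t_j]$, no two of which share a pair of indices. ∎

### 3.3 Covariance Tracking

To take a step cheaply, we need an approximate inverse of the regularized covariance at its center.

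**Definition 6.** *Let $c=(\bar\sigma,\bar p)$ be a state, and let $\Lambda\succeq\mathrm{diag}(\bar p)/\lambda$ be diagonal. A matrix $W\succ0$ is **valid** for $(c,\Lambda)$ if all eigenvalues of*
$$B=W^{1/2}\big(\mathrm{Cov}(\bar\sigma)+\Lambda^{-1}\big)W^{1/2}$$
*lie in $[1/128,128]$.*

**Lemma 5.** *For $\delta'\in(0,1/2)$, there is a test that makes $O(\log(m/\delta'))$ queries and does one of three things. It accepts $W$, or it reports a unit vector $u$ with $u^\top Bu\ge64$, or it reports one with $u^\top Bu\le1/64$. It accepts an invalid $W$ with probability at most $\delta'$.*

*Proof.* Write $\bar\sigma=\sigma_{\bar\theta}$ and let $\nu\le1/100$. Given $u\ne0$, put $v=W^{1/2}u$ and $\alpha=\nu/(4\|v\|_1)$. Then
$$\frac{\phi(\sigma_{\bar\theta})-\phi(\sigma_{\bar\theta+\alpha v})}\alpha=\int_0^1\mathrm{Cov}(\sigma_{\bar\theta+t\alpha v})\,v\,dt.$$
By Lemma 1, two queries therefore give $B'u$ for some $B'$ with $(1-\nu)B\preceq B'\preceq(1+\nu)B$. So we obtain $Bu$ with error at most $\nu\|B\|\|u\|_2$, and $u^\top Bu$ within a factor $1\pm\nu$.

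Consider $k$ iterations of the power method on a matrix $\Gamma\succ0$, started from a uniform unit vector $u_0$, with error at most $\nu\|\Gamma\|\|u\|_2$ in each product $\Gamma u$. Put $\kappa=2^{-18}$. With probability at least $1-\delta'/2$, the component of $u_0$ along a top eigenvector has size at least $\delta'/(2\sqrt m)$. Assume this happens.

Choose $k=O(\log(m/\delta'))$ so that $4m(1-\kappa)^{2k}/\delta'^2\le\kappa$. Then $\Gamma^ku_0$ has Rayleigh quotient at least $(1-2\kappa)\|\Gamma\|$. The errors change this vector by at most $((1+\nu)^k-1)\|\Gamma\|^k$. For $\nu=\kappa\delta'/(4k\sqrt m)$, this is at most $\kappa\|\Gamma^ku_0\|_2$. Hence the computed vector has Rayleigh quotient at least $(1-6\kappa)\|\Gamma\|$.

First take $\Gamma=B$, and report the resulting unit vector if its measured value of $u^\top Bu$ is at least $65$. Otherwise $\|B\|\le128$. Next take $\Gamma=256I-B$, for which $\|\Gamma\|\ge\|B\|$, and report the resulting unit vector if its measured value of $u^\top Bu$ is at most $1/65$. Otherwise $\lambda_{\min}(B)\ge1/66-1536\kappa\ge1/128$, and we accept. Reports are correct whatever the random starts are. ∎

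**Definition 7.** *Begin each phase with $W=\Lambda_0=0$. Let $\Lambda_t=\mathrm{diag}(\max_{1\le s\le t}\bar p_s)/\lambda$, with the maximum taken coordinatewise. To **refresh** $W$ at time $t$, add $\Lambda_t-\Lambda_{t-1}$ to it and run the test for $(c_t,\Lambda_t)$ until it accepts. After each report $u$, **repair** $W$ as follows.*

1. *Replace $W$ by $W^{1/2}(I+\gamma uu^\top)W^{1/2}$, where $\gamma=-1/2$ if $u^\top Bu\ge64$ and $\gamma=1$ if $u^\top Bu\le1/64$.*
2. *Write $W=\Lambda_t^{1/2}U\Lambda_t^{1/2}$, and lower to $1$ every eigenvalue of $U$ that exceeds $1$.*

These rules maintain $0\prec W\preceq\Lambda_t$. The next lemma is the key estimate. Its proof uses the trace and log-determinant potential of quasi-Newton analysis [2] (see also [9]), together with lazily updated weights, as in interior point methods [4].

**Lemma 6.** *A phase with $V(z^\circ\|z_0)\le\bar V$ makes $\tilde O(M)$ repairs, whatever the tests accept.*

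*Proof.* For every coordinate $j$,
$$\max_t\bar p_t(j)\le2\bar p_1(j)+2\max_t\big(\sqrt{\bar p_t(j)}-\sqrt{\bar p_1(j)}\big)^2.$$
Apply Lemma 4 to each $\sqrt{\bar p_t(j)}$, sum over $j$, and use (5). This gives
$$\mathrm{tr}\,\Lambda_T=\tilde O(1+\bar V/D)/\lambda=\tilde O(1/\lambda).\tag{7}$$

For the analysis only, define measures $\pi_t$ on $\mathcal A$. Let $\pi_1=\bar\sigma_1$. Keep $\pi_t(a)=\pi_{t-1}(a)$ if this value is within a factor $4$ of $\bar\sigma_t(a)$, and otherwise reset $\pi_t(a)=\bar\sigma_t(a)$. At a reset,
$$|\pi_t(a)-\pi_{t-1}(a)|\le4\big(\sqrt{\pi_t(a)}-\sqrt{\pi_{t-1}(a)}\big)^2.$$
Apply Lemma 4 to $\sqrt{\bar\sigma_t(a)}$ at time $1$ and the reset times of $a$. Summing over $a$ and using (5) gives
$$\sum_{t\ge2}\|\pi_t-\pi_{t-1}\|_1=\tilde O(D).\tag{8}$$

Define
$$S_t=\tfrac12\sum_{a,a'}\pi_t(a)\pi_t(a')\,(\phi(a)-\phi(a'))(\phi(a)-\phi(a'))^\top.$$
With $\bar\sigma_t$ in place of $\pi_t$, this formula gives $\mathrm{Cov}(\bar\sigma_t)$. Hence $\frac1{16}\mathrm{Cov}(\bar\sigma_t)\preceq S_t\preceq16\,\mathrm{Cov}(\bar\sigma_t)$, and the diagonal entries of $S_t$ are at most $16$. Our potential is
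$$\Phi=\mathrm{tr}(WS_t)+\Psi,\qquad\Psi=\mathrm{tr}(\Lambda_t^{-1}W)-\log\det(\Lambda_t^{-1}W)-m.$$
Here $\Psi=2\,\mathrm{KL}(\mathcal N(0,W)\|\mathcal N(0,\Lambda_t))$, so $\Phi\ge0$. At time $1$ we start from $W=\Lambda_1$, where $\Phi\le16\,\mathrm{tr}\,\Lambda_1$. The potential changes in three ways.

*The matrix $\Lambda$ grows.* Adding $\Lambda_t-\Lambda_{t-1}$ to both covariances adds the same independent noise to both Gaussians. By data processing, $\Psi$ does not increase. The trace term increases by at most $16\,\mathrm{tr}(\Lambda_t-\Lambda_{t-1})$.

*The matrix $S$ changes.* Since $W\preceq\Lambda_T$, the quadratic form of $W$ at $\phi(a)-\phi(a')$ is at most $4\,\mathrm{tr}\,\Lambda_T$. Each $\pi_t$ has mass at most $4$, so
$$\|\pi_t\otimes\pi_t-\pi_{t-1}\otimes\pi_{t-1}\|_1\le8\|\pi_t-\pi_{t-1}\|_1.$$
Thus $\Phi$ increases by at most $16\,\mathrm{tr}(\Lambda_T)\|\pi_t-\pi_{t-1}\|_1$.

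*A repair is made.* Its first part changes $\Phi$ by
$$\gamma\,u^\top W^{1/2}(S_t+\Lambda_t^{-1})W^{1/2}u-\log(1+\gamma).$$
The quadratic form is within a factor $16$ of $u^\top Bu$. So the change is at most $-2+\log2$ for $\gamma=-1/2$, and at most $1/4-\log2$ for $\gamma=1$. Both are below $-2/5$. The second part lowers $W$ in the semidefinite order. It also lowers $\Psi=\sum_j(\upsilon_j-\log\upsilon_j-1)$, where the $\upsilon_j$ are the eigenvalues of $U$. So it cannot increase $\Phi$.

It follows that every refresh terminates, and that the number of repairs is at most
$$40\,\mathrm{tr}(\Lambda_T)\Big(1+\sum_{t\ge2}\|\pi_t-\pi_{t-1}\|_1\Big).$$
By (7) and (8), this is $\tilde O(D/\lambda)=\tilde O(M)$. ∎

### 3.4 Computing a Step

Fix a state $c=(\bar\sigma,\bar p)$ with $\bar\sigma=\sigma_{\bar\theta}$, and fix $\eta\in(0,1/M]$. Put $\rho=\eta C/(1+\eta)\le\sqrt M$ and
$$\theta(p)=\frac{\bar\theta}{1+\eta}+\rho p,\qquad g(p)=F(\theta(p)),$$
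$$\psi(p)=\rho h(p)+\frac D{1+\eta}\big(\eta\,\mathrm{KL}(p\|\mu_m)+\mathrm{KL}(p\|\bar p)\big).$$
One query gives $\nabla g(p)=-\rho\,\phi(\sigma_{\theta(p)})$. The function $\psi$ is explicit. It equals $-D\,H(p)$ plus a Lipschitz convex function, so it is $D$-strongly convex in $\ell_1$.

Let $p^\eta$ minimize $J=g+\psi$ on $\Delta_m$, and put $z^\eta=(\sigma_{\theta(p^\eta)},p^\eta)$. For $p\in\Delta_m$, let $p^+$ minimize $\langle\nabla g(p),\cdot\rangle+\psi$ on $\Delta_m$. The entropy term makes both minimizers strictly positive, and $(p^\eta)^+=p^\eta$.

**Lemma 7.** *The state $z=(\sigma_{\theta(p)},p^+)$ satisfies (4) with $2C\|p-p^+\|_1$ in place of $\xi$. In particular, $z^\eta$ satisfies (4) with no error.*

*Proof.* Let $\mathcal L_\eta(\sigma',p')=\eta\mathcal L(\sigma',p')+\mathrm{KL}(\sigma'\|\bar\sigma)-D\,\mathrm{KL}(p'\|\bar p)$ and $\sigma=\sigma_{\theta(p)}$. Up to additive constants, $\mathcal L_\eta(\sigma,\cdot)$ equals $-(1+\eta)(\langle\nabla g(p),\cdot\rangle+\psi)$, and $\mathcal L_\eta(\cdot,p)$ equals $(1+\eta)\mathrm{KL}(\cdot\|\sigma)$. Hence
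$$\mathcal L_\eta(\sigma,p')-\mathcal L_\eta(\sigma,p^+)\le-(1+\eta)D\,\mathrm{KL}(p'\|p^+),$$
$$\mathcal L_\eta(\sigma,p)-\mathcal L_\eta(\sigma',p)=-(1+\eta)\mathrm{KL}(\sigma'\|\sigma).$$
Replacing $p$ by $p^+$ on the left of the second line, with $\sigma$ fixed, adds
$$\eta C\langle p^+-p,\phi(\sigma)-\phi(\sigma')\rangle\le2C\|p-p^+\|_1.$$
Now add the two lines and use $\mathcal L_\eta(\sigma,p')-\mathcal L_\eta(\sigma',p^+)=\eta\,\mathrm{Gap}(z,z')+V(z\|c)-V(z'\|c)$. ∎

**Lemma 8.** *Given $W\succ0$, a procedure making $\tilde O(1)$ queries either returns an $\eta$-step from $c$ or declares failure. It does not fail if $W$ is valid for some $(c,\Lambda)$ and $\mathrm{dist}(z^\eta,c)^2\le\lambda$.*

*Proof.* Define a convex set and a norm by
$$X=\{p\in\Delta_m:\|\sqrt p-\sqrt{\bar p}\|_2^2\le1/M\},$$
$$\|v\|_*=\sqrt\lambda\|v\|_1+\min_{v'+v''=v}\Big(\sqrt{v'^\top W^{-1}v'}+\|v''\|_1\Big).$$
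Starting at $p_0=\bar p$, iterate
$$p_{k+1}=\operatorname*{argmin}_{p\in X}\ \langle\nabla g(p_k),p\rangle+\psi(p)+\kappa_1\rho^2\|p-p_k\|_*^2,\tag{9}$$
where $\kappa_1$ is an absolute constant chosen below. After $O(\log(mC/\xi))$ iterations, check whether the last iterate $p$ has $2C\|p-p^+\|_1\le\xi$. If so, return the state of Lemma 7. Otherwise declare failure.

Assume the two hypotheses, and write $\lesssim$ for inequality up to an absolute constant. We have $p^\eta\in X$, and $X$ has $\ell_1$ diameter at most $4/\sqrt M$. So $\|\theta(p)-\theta(p^\eta)\|_1\le4$ on $X$. Write $s=\mathrm{sd}_{\bar\sigma}$ and $s_p=\mathrm{sd}_{\sigma_{\theta(p)}}$. Comparing each with $s_{p^\eta}$ by Lemma 1 gives, for all $p\in X$ and all $v$,
$$s_p(v)\lesssim s(v)+\sqrt\lambda\|v\|_1,\qquad s(v)\lesssim s_p(v)+\sqrt\lambda\|v\|_1.\tag{10}$$

*Smoothness.* For every splitting $v=v'+v''$, validity gives
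$$s(v)\le s(v')+\|v''\|_1\lesssim\sqrt{v'^\top W^{-1}v'}+\|v''\|_1.$$
So $s_p(v)\lesssim\|v\|_*$ on $X$. Since $v^\top\nabla^2g(p)v=\rho^2s_p(v)^2$, we can choose $\kappa_1$ so that
$$g(p')\le g(p)+\langle\nabla g(p),p'-p\rangle+\kappa_1\rho^2\|p'-p\|_*^2\qquad(p,p'\in X).\tag{11}$$

*Growth.* For $p\in X$, put $v=p-p^\eta$, $\tilde p=(p+p^\eta)/2\in X$, and $\chi^2=\sum_jv_j^2/\tilde p_j$. Then $\|v\|_1\le\chi$ and $\mathrm{KL}(p\|p^\eta)\ge\|\sqrt p-\sqrt{p^\eta}\|_2^2\ge\chi^2/4$. Optimality of $p^\eta$ gives
$$J(p)-J(p^\eta)\ge\frac{\rho^2}2\min_{p'\in X}s_{p'}(v)^2+\frac D4\chi^2.\tag{12}$$
Let $I=\{j:\tilde p_j>4\bar p_j\}$. This set has little mass:
$$\sum_{j\in I}\tilde p_j\le4\|\sqrt{\tilde p}-\sqrt{\bar p}\|_2^2\le4/M\le4\lambda.$$
Let $v''$ be the restriction of $v$ to $I$, and let $v'=v-v''$. By Cauchy–Schwarz and the definition of $I$,
$$\|v''\|_1\le2\sqrt\lambda\,\chi,\qquad v'^\top\Lambda^{-1}v'\le\lambda\sum_{j\notin I}v_j^2/\bar p_j\le4\lambda\chi^2.$$
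Validity and $s(v')\le s(v)+\|v''\|_1$ now give $\|v\|_*\lesssim s(v)+\sqrt\lambda\chi$. Combine this with (10), (12) and $\rho^2\lambda\le D$. For an absolute constant $\kappa_2\ge1$, we get
$$\kappa_1\rho^2\|p-p^\eta\|_*^2\le\kappa_2\big(J(p)-J(p^\eta)\big).\tag{13}$$

*Convergence.* We finish with the usual argument for Newton-type methods with stable Hessians [10]. By (9), (11) and convexity of $g$,
$$J(p_{k+1})\le\min_{p\in X}\big[J(p)+\kappa_1\rho^2\|p-p_k\|_*^2\big].$$
Take $p=p_k+(p^\eta-p_k)/(2\kappa_2)$ and use (13). Each iteration multiplies $J(p_k)-J(p^\eta)$ by at most $1-1/(4\kappa_2)$. The initial difference is at most $4\rho+D\log m$.

Strong convexity gives $\frac12\|p-p^\eta\|_1^2\le J(p)-J(p^\eta)$ and
$$\|p^+-p^\eta\|_1\le\|\nabla g(p)-\nabla g(p^\eta)\|_\infty/D\le M\|p-p^\eta\|_1.$$
So the check succeeds after $O(\log(mC/\xi))$ iterations. ∎

**Lemma 9.** *Given $W\succ0$, we can find $\eta\in[0,1/M]$ and an $\eta$-step from $c$ with $\tilde O(1)$ queries. The step is productive if $W$ is valid.*

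*Proof.* Try Lemma 8 with $\eta=1/M$, and stop if it succeeds. Otherwise bisect, keeping a value $\eta$ for which we hold a step $z$ and a larger value $\eta'$ at which the procedure failed. Initially $\eta=0$, $z=c$ and $\eta'=1/M$. We have $|\mathrm{Gap}|\le b:=m+4C+D\log m$ everywhere. Stop when $(\eta'-\eta)b\le\lambda/8$.

Add inequality (4) for $z$, evaluated at $z^{\eta'}$, to the error-free inequality (4) for $z^{\eta'}$, evaluated at $z$. By antisymmetry of the gap,
$$\mathrm{dist}(z,z^{\eta'})^2\le V(z^{\eta'}\|z)\le(\eta'-\eta)b+\xi\le\lambda/4.$$
If $W$ is valid, the failure at $\eta'$ implies $\mathrm{dist}(z^{\eta'},c)>\sqrt\lambda$. Then $\mathrm{dist}(z,c)\ge\sqrt\lambda/2$, so $V(z\|c)\ge\lambda/4$. ∎

### 3.5 Internal Regret Matching

Algorithm 1 assembles these parts.

> **Algorithm 1** MaxEntICE-Tracking
>
> 1. Query $\theta=0$. If $\mathrm{viol}(\mu)\le\varepsilon$, return $\mu$.
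> 2. Let $z_0\leftarrow(\mu,\mu_m)$.
> 3. Repeat $R=\lceil\log_8(4\bar V/\tau^2)\rceil$ times:
>    - Let $W\leftarrow0$ and $\Lambda_0\leftarrow0$.
>    - For $t=1,\dots,T$: form $c_t$ (Definition 5), refresh $W$ (Definition 7), and find an $\eta_t$-step $z_t$ from $c_t$ (Lemma 9).
>    - Let $z_0\leftarrow z_{\rm new}$.
> 4. With $z_0=(\sigma_\theta,p)$, return $\hat\sigma=(1-\frac\varepsilon{16})\sigma_\theta+\frac\varepsilon{16}\mu$, represented by $\theta$.

**Theorem 1.** *Let $Q\subseteq[-2,2]^d$ be a known compact convex set containing $r(\tilde\sigma)$, let $D\in[1,m]$ be a known upper bound on $\log|\mathcal A|-H^*$, and let $\varepsilon,\delta\in(0,1/2)$. With exact queries and exact computation, Algorithm 1 makes*
$$(D/\varepsilon)^{2/3}\cdot\mathrm{polylog}\Big(\frac{NKA_{\max}}{\varepsilon\delta}\Big)$$
*expected-regret queries, and with probability at least $1-\delta$ returns $\hat\sigma$ such that*
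$$\mathrm{viol}(\hat\sigma)\le\varepsilon\qquad\text{and}\qquad H(\hat\sigma)\ge H^*.$$
*In particular, $\tilde O((N/\varepsilon)^{2/3})$ queries always suffice.*

*Proof.* *Query count.* Say that a test errs if it accepts an invalid matrix. Until a test errs, all steps are productive, so by Lemma 3 every phase starts with $V(z^\circ\|z_0)\le\bar V$. By Lemma 6, such a phase runs at most $n_1=T+\tilde O(M)$ tests, where $n_1$ does not depend on $\delta'$.

A first error must therefore occur among the first $Rn_1$ tests. With $\delta'=\delta/(Rn_1)$, no test errs with probability at least $1-\delta$. On this event, Lemmas 5 and 9 bound the number of queries by $\tilde O(M)$. We abort any run that exceeds this budget or has a phase with all $\eta_t=0$. Assume from now on that no test errs.

*Correctness.* If the algorithm returns $\mu$, both conclusions hold. Otherwise Lemma 3 shows that the final state satisfies
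$$V(z^\circ\|z_0)\le8^{-R}\bar V+3M\xi\le\tau^2/2.$$
So $\|\sigma_\theta-\sigma^\circ\|_1\le\tau$. Since $\mathrm{viol}$ is 2-Lipschitz in $\ell_1$, Lemma 2 gives
$$\mathrm{viol}(\hat\sigma)\le\varepsilon/4+2(\tau+\varepsilon/8)\le\varepsilon.$$

Because $\mathrm{viol}(\mu)>\varepsilon$, every feasible distribution is at $\ell_1$ distance more than $\varepsilon/2$ from $\mu$. Hence $D^*\ge\varepsilon^2/8$. Continuity of entropy and Lemma 2 give
$$\mathrm{KL}(\sigma_\theta\|\mu)\le D^*+\tau\big(m+\log(1/\tau)\big)\le D^*+\varepsilon^3/128\le(1+\varepsilon/16)D^*.$$
By convexity, $\mathrm{KL}(\hat\sigma\|\mu)\le(1-\varepsilon/16)(1+\varepsilon/16)D^*\le D^*$. This says that $H(\hat\sigma)\ge H^*$. ∎

For the polytope (1), $h$ is an explicit sum of maxima of linear functions. The work outside the queries then consists of $\tilde O(M)$ eigendecompositions and convex programs of size $\mathrm{poly}(d)$, and $\tilde O(\mathrm{poly}(d/\varepsilon))$ other operations. None of it enumerates $\mathcal A$. To keep excess swap regret below $\varepsilon\|w\|_1$, run the algorithm at accuracy $\varepsilon/A_{\max}$.

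## 4 A Hard Two-Player Game

The demonstration itself satisfies the regret constraints, so a lower bound has to use the entropy requirement. We allow the algorithm to know $\tilde\sigma$ and $r(\tilde\sigma)$. It may output any mixture of an explicit table and distributions that it has queried. Algorithm 1 has this form after one more query.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$, with $n=\lfloor c\,(\varepsilon^2\log(1/\varepsilon))^{-1/3}\rfloor$. Suppose a randomized algorithm achieves $\mathrm{viol}(\hat\sigma)\le\varepsilon$ and $H(\hat\sigma)\ge H^*/2$ for the polytope (1), with probability at least $2/3$, on every $2\times(2n+1)$ game with $n$ features and every demonstration. Then it makes*
$$\Omega\big(\varepsilon^{-2/3}/\log^{1/3}(1/\varepsilon)\big)$$
*queries in the worst case.*

We reduce from a random linear system. Lower bounds of this kind are known [1, 6]; we prove the form that we need.

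**Lemma 10.** *Let $G$ be an $n\times n$ matrix of independent standard Gaussians, with $n$ large. An algorithm that makes at most $n/400$ products with $G$ or $G^\top$ finds $z$ with $\|Gz-e_1\|_2\le1/(20\sqrt n)$ with probability at most $1/5$.*

*Proof.* Fix the algorithm's randomness. Call $G^\top u$ a left query and $Gv$ a right query, and let $\mathcal U$ and $\mathcal V$ be the spans of the earlier left and right query vectors. With at most $n/100$ queries in all, we may assume the following.

- The first query is $G^\top e_1$, and the output $z$ lies in the final $\mathcal V$.
- The query vectors on each side are orthonormal.
- Each right answer $Gv=s+\chi u$, with $s\in\mathcal U$, $\chi\ge0$ and $u\perp\mathcal U$ a unit vector, is followed by the left query $u$.

By Gaussian conditioning and induction, the block of $G$ between $\mathcal V^\perp$ and $\mathcal U^\perp$ remains standard Gaussian given the past. So a left answer is a known vector in $\mathcal V$ plus a standard Gaussian in $\mathcal V^\perp$. In a right answer, $s$ is known, $u$ is uniform in the unit sphere of $\mathcal U^\perp$, and $\chi$ is an independent chi variable with $j=n-\dim\mathcal U$ degrees of freedom.

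In a second experiment, we answer using an $(n+1)\times n$ Gaussian matrix $G_+$ and a growing linear isometry $\iota:\mathcal U\to\mathbb R^{n+1}$ with $\iota(e_1)=e_1$.

- For a left query $u$, answer $G_+^\top\iota(u)$. If $\iota(u)$ is not yet defined, first set it to a unit vector orthogonal to $\iota(\mathcal U)$, chosen using only the past.
- For a right query $v$, write $G_+v=\iota(s)+\chi u_+$ with $u_+\perp\iota(\mathcal U)$ a unit vector. Draw a uniform unit vector $u\perp\mathcal U$, set $\iota(u)=u_+$, and answer $s+\chi u$.

The answers have the same conditional laws as before, except that each $\chi$ has $j+1$ degrees of freedom.

The density ratio of $\chi_{j+1}$ to $\chi_j$ at $t$ is $t/\mathbb E\chi_j$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\chi_j\le1$. By Jensen's inequality,
$$\mathrm{KL}(\chi_{j+1}\|\chi_j)\le\log\frac j{(\mathbb E\chi_j)^2}\le\frac1{j-1}.$$
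By the chain rule, the two transcripts have relative entropy at most $1/50$. Their total variation distance is therefore at most $1/10$.

In the second experiment, the residual computed from the transcript equals $\|G_+z-e_1\|_2$. This is at least $|\langle\nu,e_1\rangle|$, where $\nu$ is a unit normal to the column space of $G_+$. Up to sign, $\nu$ is uniform on the sphere. So $|\langle\nu,e_1\rangle|\le1/(20\sqrt n)$ has probability at most $\sqrt{n+1}/(20\sqrt n)\le1/10$. Adding the total variation distance proves the lemma. ∎

*Proof of Theorem 2.* Put $\beta=3\sqrt{\log n}$ and $b=e_1/(80\sqrt n)$. Player 1 has actions $0$ and $1$. Player 2 has an action $\star$ and actions $(j,\pm)$ for $1\le j\le n$. All features are zero except
$$f_1(1,(j,\pm))=(\pm Ge_j-b)/\beta.$$
The demonstration is the single joint-action $(0,\star)$, so $Q=\{0\}$.

For a distribution $\sigma$, let $t=\sigma(a_2\ne\star)$ and $z_j=\sigma(a_2=(j,+))-\sigma(a_2=(j,-))$. The only regret features that can be nonzero are $r_{101}$ and $r_{110}$, and
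$$r_{101}(\sigma)-r_{110}(\sigma)=(Gz-tb)/\beta.\tag{14}$$
Four products simulate a query. Two products with $G^\top$ give the whole table of $\sigma_\theta$, and two with $G$ give its regret features. In particular, the simulator knows the table of the output.

The number $1/\|G^{-1}e_1\|_2$ is the distance from the first row of $G$ to the span of the other rows. It is distributed as the absolute value of a standard Gaussian. So for large $n$, with probability at least $0.95$, we have both $\|G^{-1}e_1\|_2\le20$ and $\max_{j,k}|G_{jk}|\le\beta-1$. Assume this event. Then the features lie in $[-1,1]^n$, and $z^*=G^{-1}b$ has $\|z^*\|_1\le1/4$.

The distribution
$$\sigma(0,(j,\pm))=\frac{1-\|z^*\|_1}{2n}+\max\{\pm z_j^*,0\}$$
has zero regret features. By concavity of entropy, $H^*\ge\frac34\log(2n)$.

Every distribution has entropy at most $\log4+t\log(2n)$. So a successful output has $t\ge1/4$ when $n$ is large. By (14), the vector $z'=80\sqrt n\,z/t$ computed from this output satisfies
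$$\|Gz'-e_1\|_2\le320\sqrt n\cdot2\varepsilon\beta\sqrt n\le\frac1{20\sqrt n},$$
provided $c$ is small enough. This happens with probability at least $0.95\cdot\frac23>\frac15$. By Lemma 10, the algorithm must make more than $n/1600$ queries in the worst case. ∎

## 5 Conclusion and Future Work

With exact expected-regret queries, maximum entropy internal regret matching can be solved to accuracy $\varepsilon$, with no loss of entropy, in $\tilde O((N/\varepsilon)^{2/3})$ queries. For two players with sufficiently many actions and features, this is optimal up to logarithmic factors.

Our lower bound does not show that the factor $N^{2/3}$ is needed, and ordinary acceleration gives a smaller bound once $D$ exceeds $\varepsilon^{-2}$. We have also not analyzed rounding errors or approximate inference. Finally, our swap regret guarantee costs an extra factor $A_{\max}^{2/3}$, and it is open whether this factor can be removed.
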